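\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\def\la{\langle}
\def\ra{\rangle}
\def\dist{{\rm dist}}
\def\tr{{\rm tr}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\e{\varepsilon}

\title{The Price of Discontinuity: Near-Optimal Sample Complexity of Set-Valued Quasi-Sharp Stochastic Variational Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For discontinuous operators, the known rates of the stochastic Popov method depend on the size $G$ of the operator as strongly as on the noise level $\sigma$. We determine when this is unavoidable. We consider set-valued, non-monotone, $p$-quasi sharp operators on $\R^m$ ($p\ge1$), known problem constants, and an oracle whose choice of an operator value may depend on the past. Let $\mu$ be the sharpness constant, $\e$ the target distance to the solution set, $n=\sigma^2/(\mu^2\e^{2p-2})$, and $N=G^2/(\mu^2\e^{2p-2})$. Up to logarithmic factors, and outside degenerate parameter ranges, the optimal number of samples is
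\[
n+\min\{N,\ m+mn\}\qquad\text{or}\qquad n+\min\{N,\ m+m\sqrt n\}.
\]
The first formula holds when each chosen value is sampled once, and the second when it can be sampled repeatedly until the next query. In the first model, quasi-strongly monotone problems can need order $m$ times more samples than strongly monotone ones. In the second, the effect of $G$ disappears after a burn-in of order $m^2$ up to logarithms, and this order cannot be improved. The upper bounds cover all single-valued operators in the class. For single-valued operators with exact, unrestricted queries, optimality of the term $m\sqrt n$ is not established.
\end{abstract}

\section{Introduction}

Stochastic variational inequalities (SVIs) describe equilibria of games and min-max problems whose data can only be sampled. The standard tools are the projection method, the extragradient method \cite{korpelevich}, and the single-call method of Popov \cite{popov}. Their analysis has been extended from strongly monotone operators to quasi-strongly monotone ones, which need only point away from the solution \cite{loizou,choudhury}. For Lipschitz operators this extension costs nothing in the leading term: the squared error after $K$ samples is of order $\sigma^2/(\mu^2K)$.

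Vankov, Nedi\'c and Sankar \cite{vankov} removed continuity as well. They introduced $p$-quasi sharp operators and showed that the stochastic Popov method converges under a linear growth condition. However, the growth constants enter their leading term. For $p=2$ and an operator bounded by $G$, this term is $(\sigma^2+G^2)/(\mu^2K)$. Thus a jump of the operator is charged as if it were noise, even though it can be observed accurately when $G\gg\sigma$.

Without noise, cutting-plane methods avoid this charge and use about $m$ evaluations, up to logarithms. With noise, each cut seems to require its own large batch. This raises two questions. How much does discontinuity cost the best possible method? And is quasi-sharpness still as good as monotonicity once continuity is gone?

We answer both questions for set-valued operators. This is the usual framework for discontinuous mean fields in stochastic approximation \cite{benaim}, where the value returned at a point need not be reproducible.

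\subsection{Our contributions}

Our results are listed below and in Table~\ref{tab}, with $n$ and $N$ as in the abstract. They concern the number of samples, with the problem constants known and computation unrestricted.

\begin{itemize}
\item Our main contribution is a lower bound of order $\min\{N,m+m\sqrt n\}/\log^2(2+N)$ for set-valued operators with history-dependent choices of values (Theorem~\ref{thm-batch}). It holds for all randomized methods, with arbitrary adaptive batch sizes.

\item We give a method that attains $n+m+m\sqrt n$ up to logarithms for every $p\ge1$, with constraints and non-unique solutions (Theorem~\ref{thm-upper}). It uses at most three samples per query on average. For $p>1$ and fixed confidence, its leading term is $O(n)$, with no dependence on $m$ or $G$.

\item If each chosen value is sampled only once, order $\min\{N,mn\}$ samples are necessary (Theorem~\ref{thm-single}). For monotone operators on a set with nonempty interior, with $p>1$ and small $\e$, the same oracle allows $O(n)$. Hence quasi-strong monotonicity can cost a factor of $m$ relative to strong monotonicity.

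\item Both lower bounds transfer to single-valued operators under an additional restriction (Proposition~\ref{prop-single}). The single-sample bound holds for methods that never query a point twice. The batch bound holds when queries are subject to arbitrarily small adversarial errors.
\end{itemize}

\subsection{Related Work}

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|l|}
\hline
\textbf{Operator and sampling} & \textbf{Samples} & \textbf{Reference}\\ \hline
Lipschitz, quasi-strongly monotone & $O(n)$ plus a transient term & \cite{choudhury,vankov}\\
Single-valued, bounded, $p=2$ & $\widetilde O(n+N)$ & \cite{vankov}\\ \hline
Set-valued, one sample per value & $\widetilde\Theta(n+\min\{N,m+mn\})$ & Corollary~\ref{cor}\\
Set-valued, batches & $\widetilde\Theta(n+\min\{N,m+m\sqrt n\})$ & Corollary~\ref{cor}\\
Single-valued & $\widetilde O(n+\min\{N,m+m\sqrt n\})$ & Theorem~\ref{thm-upper}\\ \hline
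\end{tabular}
\caption{Samples needed to reach distance $\e$ under $p$-quasi sharpness. Tildes hide logarithmic factors. The lower bounds assume \eqref{eq-range}.}
\label{tab}
\end{table}

The size of the discontinuity also accompanies the variance in the bounds for stochastic mirror-prox \cite{jnt}. For convex minimization under growth conditions, restarts give optimal rates in terms of the second moment of the samples \cite{jn,rs}, which does not distinguish $G$ from $\sigma$. We use the same restart principle. In the noiseless, high-dimensional case, gradient descent is optimal under a restricted secant inequality and an upper error bound \cite{guille}.

The closest work is that of Marsden, O'Carroll, Sidford and Zhang \cite{marsden}, which builds on the batched cutting planes of \cite{sz}. They study convex minimization to accuracy $\epsilon$ in function value on a ball of radius $R$. With $n=\sigma^2R^2/\epsilon^2$, they obtain $\widetilde O(m+n)$ samples for isotropic noise and $\widetilde O(m+mn)$ under a variance bound. They ask whether $\widetilde O(m+n)$ is possible under a variance bound alone. Our results give a negative answer to the analogous question for set-valued quasi-sharp operators and identify the missing term. Our lower bounds do not apply to a fixed convex function.

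Our method queries the centroid of a log-concave density. This idea comes from the center-of-gravity method (see \cite{ny}) and continuous exponential weights \cite{hak}. Paes Leme, Podimata and Schneider \cite{pps} used soft density updates to tolerate corrupted cuts. Our lower bounds use Fano's inequality and the familiar device of revealing part of a vector with small probability, as in \cite{arjevani}.

Section~\ref{sec-problem} states the model and the method. Section~\ref{sec-analysis} presents the bounds, and Section~\ref{sec-discussion} discusses their limits. All proofs are in the appendices.

\section{Variational Inequality Problem}\label{sec-problem}

Let $U\subseteq\R^m$ be closed and convex, and let $F$ assign a nonempty set $F(u)\subseteq\R^m$ to each $u\in U$. The solution set is
\[
U^*=\{u^*\in U:\ \text{some } g\in F(u^*)\text{ satisfies }\la g,u-u^*\ra\ge0\text{ for all }u\in U\}.
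\]
We assume that $U^*$ is nonempty and closed, and that we are given $u_0\in U$ with $\dist(u_0,U^*)\le R_0$. We write $B(c,R)$ for a closed Euclidean ball and $t_+=\max\{t,0\}$.

\begin{assumption}[Sampling]\label{as-samples}
In round $k$, the method names a point $h_k\in U$. The oracle chooses $g_k\in F(h_k)$, possibly at random and depending on the past. The method then draws one or more samples $\Phi_{k,j}=g_k+e_{k,j}$ and decides when to end the round. Conditionally on everything that precedes it, including $g_k$, each error satisfies $\E e_{k,j}=0$ and $\E\|e_{k,j}\|^2\le\sigma^2$, where $\sigma>0$.
\end{assumption}

A \emph{single-sample} method draws one sample per round. It may return to a point, but the oracle may then choose another value. This is the usual condition that the conditional mean of each sample belongs to $F(h_k)$. For single-valued $F$, the single-sample restriction has no effect.

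\begin{assumption}[Growth]\label{as-growth}
We have $\|g\|\le G$ for all $u\in U\cap B(u_0,2R_0)$ and $g\in F(u)$.
\end{assumption}

The linear growth condition $\|g\|\le C\|u\|+D$ of \cite{vankov} implies this with $G=C(\|u_0\|+2R_0)+D$.

\begin{assumption}[$p$-quasi sharpness]\label{as-sharp}
For some $p\ge1$ and $\mu>0$,
\[
\la g,u-u^*\ra\ge\mu\,\dist^p(u,U^*)\qquad\text{for all }u\in U,\ g\in F(u),\ u^*\in U^*.
\]
\end{assumption}

This assumption makes $U^*$ convex. Indeed, if $u$ is a convex combination of solutions, averaging the corresponding inequalities gives $\dist(u,U^*)=0$.

\begin{definition}
Fix $m,p,\mu,\sigma,G,R_0$ and $\e>0$. A method is given these constants, $U$ and $u_0$. We let $K_{\rm batch}$ be the least $K$ such that some randomized method draws at most $K$ samples and returns $\hat u$ with
\[
{\rm Prob}(\dist(\hat u,U^*)\le\e)\ge2/3
\]
for every problem and oracle satisfying Assumptions~\ref{as-samples}--\ref{as-sharp}. We define $K_{\rm single}$ in the same way for single-sample methods.
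\end{definition}

Throughout,
\[
n=\frac{\sigma^2}{\mu^2\e^{2p-2}},\qquad N=\frac{G^2}{\mu^2\e^{2p-2}},\qquad \Lambda=\log(2+N),
\]
and $c_p,C_p$ denote positive constants that depend only on $p$.

\paragraph{The basic procedure.}
The input is a center $c\in U$, a radius $R$ and a margin $\eta>0$. Let $X=U\cap B(c,R)$ and set
\begin{equation}\label{eq-param}
\begin{gathered}
b=2+\Big\lceil\frac{10^6\sigma R}{\eta}\Big\rceil,\qquad
\theta=\frac1{30b\eta},\qquad w=\frac{\eta\sqrt b}{50},\qquad \gamma=\frac{\sigma^2}{w^2},\\
\tau=\min\Big\{\frac12,\frac{\eta}{2\cdot10^6RG}\Big\},\qquad
T=\Big\lceil2560\Big(bm\log\frac1\tau+\frac{1250\,\sigma^2R^2}{\eta^2}\Big)\Big\rceil.
\end{gathered}
\end{equation}
Densities on $X$ refer to Lebesgue measure on its affine hull. Start from $\pi_1(x)\propto e^{-\gamma\|x-c\|^2/2}$. At step $k=1,\dots,T$, query the mean $h_k$ of $\pi_k$, and write
\[
\|v\|_k^2=\int\la v,x-h_k\ra^2\,\pi_k(dx).
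\]
After the oracle has chosen $g_k$, toss an independent coin to select one of two updates.
\begin{itemize}
\item \emph{Cut}, with probability $1/b$. Draw $b$ samples, let $\bar\Phi$ be their mean, and put $f_k(x)=\la\bar\Phi,x-h_k\ra_+/w$.
\item \emph{Tilt}, otherwise. Draw two samples $\Phi,\Phi'$. Put $f_k(x)=\theta\la\Phi',x-h_k\ra$ if $\|\Phi\|_k\le4w$, and $f_k=0$ if not.
\end{itemize}
Set $\pi_{k+1}\propto\pi_ke^{-f_k}$. The output is $T^{-1}\sum_{k=1}^Th_k$.

\section{Convergence and Complexity Analysis}\label{sec-analysis}

We start with a lemma that limits how often the procedure can meet a large margin. It uses no structure of the operator beyond the stated inequality.

\begin{lemma}\label{lem-main}
Let $u\in X$ and $X'=u+\tau(X-u)$. Suppose the samples at step $k$ are centered at $g_k$ as in Assumption~\ref{as-samples}. Let $\Delta_k\ge0$ be determined before the coin of step $k$ is tossed, and suppose that
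\[
\zeta_k:=\sup_{x\in X'}\big(\la g_k,x-h_k\ra+\Delta_k\big)_+
\qquad\text{satisfies}\qquad \E\zeta_k\le2\cdot10^{-6}\eta.
\]
Then $\E\,\#\{k\le T:\Delta_k\ge\eta\}\le T/16$. The same holds for exact samples, with $\sigma=0$ in \eqref{eq-param}.
\end{lemma}

The two updates cover complementary cases. If $\|g_k\|_k$ is small, a tilt makes progress, and the Gaussian factor in $\pi_k$ limits the effect of the noise. If $\|g_k\|_k$ is large, a cut makes progress even though its batch is far too small to estimate $g_k$ to accuracy $\eta/R$.

\subsection{Upper Bounds}

Restarting the procedure with halved radii gives the following result.

\begin{theorem}\label{thm-upper}
Let Assumptions~\ref{as-samples}--\ref{as-sharp} hold, and let $0<\e<R_0$ and $0<\delta\le1/2$. Put $S=\lceil\log_2(R_0/\e)\rceil$ and $\ell=S\log(2S/\delta)$. Let $\ell_p=\log(2/\delta)$ if $p>1$, and $\ell_1=\ell$. A point within distance $\e$ of $U^*$ can be found with probability at least $1-\delta$, with the following bounds on the expected number of samples.
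\begin{itemize}
\item[(a)] With batches: \ $C_p\big[\ell_p\,n+m\Lambda(\ell+\ell_p\sqrt n)\big]$.
\item[(b)] With a single-sample method: \ $C_p\min\big\{\ell+\ell_p(n+N),\ m\Lambda(\ell+\ell_p\,n)\big\}$.
\item[(c)] A single-sample method attains the bound in {\rm(a)} if $F$ is single-valued, or if $F$ is monotone and $U$ has nonempty interior.
\end{itemize}
\end{theorem}

Parts (a) and (c) cover the single-valued operators with linear growth studied in \cite{vankov}, for $p\ge1$. The growth constants now appear only inside $\Lambda$. Part (b) uses standard ideas, namely the projection method and fully batched cuts, and is included to match the lower bounds.

\subsection{Lower Bounds}

From now on we assume that
\begin{equation}\label{eq-range}
\e\le R_0/8,\qquad G\ge16^p\mu\e^{p-1}.
\end{equation}
The second condition is mild, since sharpness already forces $\|g\|\ge\mu\e^{p-1}$ at distance $\e$ from $U^*$. In the next two theorems, the hard problems have a unique solution, $U$ is a ball in a subspace, and $F$ has a closed graph and compact convex values.

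\begin{theorem}\label{thm-batch}
Under \eqref{eq-range},
\[
K_{\rm batch}\ge c_p\Big(1+n+\frac{\min\{N,\ m+m\sqrt n\}}{\Lambda^2}\Big).
\]
\end{theorem}

The construction has two blocks. The coordinates of the first block of the solution are endpoints of random walks of length about $\sqrt n$, and the oracle steers the method along these walks one step at a time. A correction in a second, very small block makes these answers consistent with sharpness. The noise hides this correction most of the time. The main difficulty is to choose it so that, when it is seen, its law does not depend on the second block of the solution. Lemma~\ref{lem-identity} makes this possible.

\begin{theorem}\label{thm-single}
Under \eqref{eq-range},
\[
K_{\rm single}\ge c_p\big(1+n+\min\{N,\ mn\}\big).
\]
This holds even for oracles that do not use the past. If $G^2\ge m\sigma^2$, it holds with $U$ a ball in $\R^m$.
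\end{theorem}

Take $p=2$ and $G^2\ge m\sigma^2$, and let $\e$ be sufficiently small with the other constants fixed. By Theorem~\ref{thm-upper}(c), strongly monotone problems on a ball need $O(\sigma^2/(\mu^2\e^2))$ single samples. By Theorem~\ref{thm-single}, quasi-strongly monotone problems need $\Omega(m\sigma^2/(\mu^2\e^2))$.

\begin{corollary}\label{cor}
Under \eqref{eq-range},
\[
K_{\rm batch}=\widetilde\Theta\big(n+\min\{N,m+m\sqrt n\}\big),\qquad
K_{\rm single}=\widetilde\Theta\big(n+\min\{N,m+mn\}\big),
\]
where $\widetilde\Theta$ hides constants depending on $p$ and powers of $\Lambda$ and $\log(R_0/\e)$.
\end{corollary}

Indeed, for the upper bounds take $\delta=1/6$ in Theorem~\ref{thm-upper} and stop at six times the bound on the expected cost. For the lower bounds use the two theorems and $K_{\rm single}\ge K_{\rm batch}$.

In particular, suppose $N\ge m+m\sqrt n$. Up to logarithms, batches then reduce the complexity to $n$ exactly when $n\gtrsim m^2$.

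The next result transfers the lower bounds to single-valued operators.

\begin{proposition}\label{prop-single}
Assume \eqref{eq-range}, and restrict attention to single-valued Borel operators.
\begin{itemize}
\item[(a)] The bound of Theorem~\ref{thm-single} holds for every method that never draws two samples at the same point. The samples can be taken of the form $\Phi(h_k,\xi_k)$ with i.i.d.\ $\xi_k$.
\item[(b)] Suppose that in each round the oracle may secretly replace $h_k$ by a point of $U$ within distance $\rho$. The bound of Theorem~\ref{thm-batch} holds for every $\rho>0$. The bound of Theorem~\ref{thm-upper}{\rm(a)} holds for all sufficiently small $\rho$.
\end{itemize}
\end{proposition}

\section{Discussion}\label{sec-discussion}

We have determined, up to logarithms, the sample complexity of set-valued $p$-quasi sharp SVIs under two sampling rules. The bound $n+N$, which the Popov method attains for $p=2$, has the optimal order when the dimension is large. In fixed dimension the dependence on $G$ can be made logarithmic. The price is a factor of $m$ if every value is sampled once, and a burn-in of order $m^2$ if batches are allowed.

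The results have two limitations. First, the procedure uses exact centroids and covariances, known constants and large numerical factors, so we do not propose it as a practical replacement for the Popov method. Second, the proof of Theorem~\ref{thm-batch} uses the fact that an old value cannot be sampled again. This fails for a single-valued operator with exact queries. We leave open the optimal burn-in in that case, for which Theorem~\ref{thm-upper} gives the upper bound $\widetilde O(m^2)$.

\appendix

\section{Upper Bounds}

\subsection{Auxiliary Results}

Every $f_k$ is convex, so $\pi_k$ is proportional to $e^{-\gamma\|x-c\|^2/2-V(x)}$ on $X$ with $V$ convex. We need three consequences.

\begin{lemma}\label{lem-lc}
Let $x\sim\pi_k$, $v\in\R^m$ and $Y=\la v,x-h_k\ra$.
\begin{itemize}
\item[(a)] If $\gamma>0$, then $\|v\|_k^2\le\|v\|^2/\gamma$ and $\log\E e^{Y}\le\|v\|^2/(2\gamma)$.
\item[(b)] If $\|v\|_k\le1/2$, then $\log\E e^{Y}\le6\|v\|_k^2$.
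\item[(c)] If $\|v\|_k\ge1$, then $\log\E e^{-Y_+}\le-1/40$.
\end{itemize}
\end{lemma}

\begin{proof}
By the Brascamp--Lieb inequality \cite{bl}, every density of the stated form has covariance at most $I/\gamma$. This also applies to the exponential tilts of $\pi_k$. Hence $t\mapsto\log\E e^{tY}$ has second derivative at most $\|v\|^2/\gamma$, and its value and derivative vanish at $0$. This proves (a).

Linear images of log-concave laws are log-concave. A real log-concave variable $Z$ with mean $0$ and variance $1$ has density at most $1$ and satisfies ${\rm Prob}(Z\ge0)\ge1/e$ and ${\rm Prob}(|Z|>t)\le e^{1-t}$ \cite[Section~5]{lv}. Thus, for $0\le s\le1/2$,
\[
\E e^{sZ}-1\le\E\big(e^{s|Z|}-1-s|Z|\big)\le\int_0^\infty s(e^{st}-1)e^{1-t}\,dt=\frac{es^2}{1-s}\le6s^2,
\]
which gives (b). Also ${\rm Prob}(Z\ge1/6)\ge1/e-1/6\ge1/5$. For $s\ge1$ this yields $\E e^{-sZ_+}\le1-(1-e^{-1/6})/5\le1-1/40$, which gives (c).
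\end{proof}

\subsection{Proof of Lemma~\ref{lem-main}}

\begin{proof}
Let $\nu$ be uniform on $X'\subseteq X$, and let $\Psi_k={\rm KL}(\nu\|\pi_k)\ge0$. We have ${\rm vol}(X')\ge\tau^m{\rm vol}(X)$ and $\pi_1\ge e^{-\gamma R^2/2}/{\rm vol}(X)$ on $X$. Therefore
\begin{equation}\label{eq-initial}
b\Psi_1\le bm\log\frac1\tau+\frac{b\gamma R^2}2\le\frac T{2560}.
\end{equation}
The update rule gives
\begin{equation}\label{eq-increment}
\Psi_{k+1}-\Psi_k=\int f_k\,d\nu+\log\int e^{-f_k}\,d\pi_k.
\end{equation}
Let $\E_k$ denote expectation given everything before the coin of step $k$. Call the step \emph{rough} if $\|g_k\|_k\ge2w$. By Lemma~\ref{lem-lc}(a), each sampling error satisfies $\E_k\|e_{k,j}\|_k^2\le w^2$. When $\sigma=0$, all terms below that involve sampling errors vanish.

\emph{Cut.} For $x\in X'$ we have $\la\bar\Phi,x-h_k\ra_+\le\zeta_k+2R\|\bar\Phi-g_k\|$. The logarithm in \eqref{eq-increment} is nonpositive because $f_k\ge0$. On a rough step, Chebyshev's inequality gives $\|\bar\Phi\|_k\ge w$ with probability at least $1-1/b\ge1/2$. On that event the logarithm is at most $-1/40$ by Lemma~\ref{lem-lc}(c). Hence
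\begin{equation}\label{eq-cut}
\E_k[\Psi_{k+1}-\Psi_k\mid\text{cut}]\le\frac{\zeta_k+2R\sigma/\sqrt b}{w}-\frac1{80}\mathbf 1_{\rm rough}.
\end{equation}

\emph{Tilt.} Let $\mathcal A$ be the event $\|\Phi\|_k\le4w$. If the step is not rough, $\mathcal A$ has probability at least $3/4$. Since $\Phi'$ has conditional mean $g_k$ given $\Phi$, the first term of \eqref{eq-increment} has expectation at most ${\rm Prob}(\mathcal A)\,\theta(\zeta_k-\Delta_k)$.

For the second term, write $\Phi'=\Phi+(\Phi'-\Phi)$. On $\mathcal A$ we have $\|2\theta\Phi\|_k\le8\theta w\le1/2$. The Cauchy--Schwarz inequality and Lemma~\ref{lem-lc}(a),(b) then give
\[
\log\int e^{-f_k}d\pi_k\le\frac12\cdot6(8\theta w)^2+\frac12\cdot\frac{\|2\theta(\Phi'-\Phi)\|^2}{2\gamma}.
\]
Outside $\mathcal A$ the left side is zero. Since $\E_k\|\Phi'-\Phi\|^2\le2\sigma^2=2\gamma w^2$, we obtain
\begin{equation}\label{eq-tilt}
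\E_k[\Psi_{k+1}-\Psi_k\mid\text{tilt}]\le\theta\zeta_k+194\,\theta^2w^2-\frac34\theta\Delta_k\mathbf 1_{\rm not\ rough}.
\end{equation}

We average \eqref{eq-cut} and \eqref{eq-tilt} with weights $1/b$ and $1-1/b\ge1/2$. Using $\frac38\theta\eta=\frac1{80b}$ and \eqref{eq-param}, we find
\[
b\,\E_k[\Psi_{k+1}-\Psi_k]\le-\frac1{80}\mathbf 1\{\Delta_k\ge\eta\}+\frac{51\zeta_k}{\eta}+\frac{100R\sigma}{\eta b}+\frac{194}{1500^2}.
\]
The last three terms have total expectation at most $3\cdot10^{-4}<1/2560$. Summing over $k$ and using \eqref{eq-initial} and $\Psi_{T+1}\ge0$ gives
\[
\E\,\#\{k\le T:\Delta_k\ge\eta\}\le80\Big(\frac T{2560}+\frac T{2560}\Big)=\frac T{16}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm-upper}}

\begin{proof}
\emph{One run.} Suppose that $\dist(c,U^*)\le R$ and $X\subseteq B(u_0,2R_0)$. Let $u\in X$ be the projection of $c$ on $U^*$, and put
\[
\eta=\mu(R/8)^p,\qquad \Delta_k=\mu\,\dist^p(h_k,U^*),\qquad a=\sigma R/\eta.
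\]
For each part we describe a run in which the expected fraction of steps with $\Delta_k\ge\eta$ is at most $1/16$.

(a) Use the basic procedure. Every point of $X'$ is within $2\tau R$ of $u$, so sharpness gives $\zeta_k\le2\tau RG\le10^{-6}\eta$. Lemma~\ref{lem-main} applies. The expected cost is at most $3T=O(a^2+m(1+a)\log(1/\tau))$.

(b) For the second bound, at step $k$ make $b_0=\lceil(2\cdot10^6a)^2\rceil$ single-sample rounds at $h_k$. Treat the mean of these samples as an exact vector $g_k$, and use the procedure with $\sigma=0$. The mean of the oracle's chosen values satisfies the sharpness inequality and has norm at most $G$. Hence
\[
\E\zeta_k\le2\tau RG+2R\sigma/\sqrt{b_0}\le2\cdot10^{-6}\eta,
\]
and Lemma~\ref{lem-main} applies. The cost is $O(m(1+a^2)\log(1/\tau))$.

For the first bound, make $T'$ steps $h_{k+1}=P_X(h_k-\alpha\Phi_{k,1})$ from $h_1=c$, with $\alpha=R/\sqrt{T'(G^2+\sigma^2)}$. Nonexpansiveness of the projection gives
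\[
2\alpha\,\E\Delta_k\le\E\|h_k-u\|^2-\E\|h_{k+1}-u\|^2+\alpha^2(G^2+\sigma^2).
\]
Thus $\sum_k\E\Delta_k\le R\sqrt{T'(G^2+\sigma^2)}$, and $T'=\lceil256R^2(G^2+\sigma^2)/\eta^2\rceil$ suffices.

(c) If $F$ is single-valued, repeated rounds at one point form a batch. If $F$ is monotone, the points where it has more than one value form a Lebesgue null set \cite{zar}. Since $X$ has nonempty interior, $F$ is almost surely single-valued at $h_k'=(1-\tau)h_k+\tau y_k$, where $y_k$ is uniform on $X$. We draw all samples of step $k$ at $h'_k$, and use $h_k'$ in $\Delta_k$ and in the output. Then $\zeta_k\le4\tau RG\le2\cdot10^{-6}\eta$, and the cost is as in (a).

In each case, the averaged points lie in $X$, hence within $2R$ of $U^*$. Those with $\Delta_k<\eta$ lie within $R/8$ of $U^*$. Since $\dist(\cdot,U^*)$ is convex, their average $\bar h$ satisfies
\[
\E\,\dist(\bar h,U^*)\le R/8+2R/16=R/4.
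\]

\emph{Restarts.} Make $J$ runs from the same center and average their outputs. The last bound holds conditionally on earlier runs, and all distances lie in $[0,2R]$. By convexity and the Azuma--Hoeffding inequality, the average is within $R/2$ of $U^*$ with probability at least $1-e^{-J/32}$.

For $s=0,\dots,S-1$, apply this with $c=u_s$, $R=R_s=2^{-s}R_0$ and $J=\lceil32\log(2j^2/\delta)\rceil$, where $j=S-s$. Call the result $u_{s+1}$. Since $\|u_{s+1}-u_s\|\le R_s$, all queries lie in $B(u_0,2R_0)$. The probability that some stage fails is at most $\sum_j\delta/(2j^2)\le\delta$. If none fails, then $\dist(u_S,U^*)\le\e$.

The cost bounds hold whether or not a stage fails. At stage $s$ we have $R_s\ge2^{j-1}\e$, so
\[
a\le8^p\sqrt n\,2^{-(p-1)(j-1)},\qquad GR_s/\eta\le8^p\sqrt N\,2^{-(p-1)(j-1)},\qquad\log(1/\tau)\le C_p\Lambda.
\]
Finally, $\sum_{j\le S}\log(2j^2/\delta)\le2\ell$ and $\sum_{j\le S}2^{-(p-1)(j-1)}\log(2j^2/\delta)\le C_p\ell_p$. Summing the costs proves the theorem.
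\end{proof}

\section{Lower Bounds}

\subsection{Auxiliary Results}

We measure lengths in units of $4\e$ and operator values in units of $4^{2p-1}\mu\e^{p-1}$. In these units, \eqref{eq-range} gives
\[
\e=\tfrac14,\qquad\mu=4^{-p},\qquad R_0\ge2,\qquad G\ge4,\qquad n=4^{4p-2}\sigma^2,\qquad N=4^{4p-2}G^2.
\]
Let $u_0=0$, and let $U$ be the ball of radius $2$ about $0$ in a subspace of $\R^m$. For $u^*\in U$ define
\[
F_{u^*}(u)=\{g:\ \|g\|\le G,\ \la g,u-u^*\ra\ge\mu\|u-u^*\|^p\}.
\]
This set contains $g^0(u)=\mu\|u-u^*\|^{p-2}(u-u^*)$, where $g^0(u^*)=0$, and $\|g^0(u)\|\le1/4$. The point $u^*$ is a solution because $0\in F_{u^*}(u^*)$. Testing the variational inequality against $u^*$ shows that there is no other solution. Hence Assumptions~\ref{as-growth} and~\ref{as-sharp} hold. Since $\|u-u^*\|\le4$,
\begin{equation}\label{eq-valid}
\|g\|\le G\ \text{ and }\ \la g,u-u^*\ra\ge1\quad\Longrightarrow\quad g\in F_{u^*}(u).
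\end{equation}
To prove a lower bound, it suffices to find a random problem on which the success probability is below $2/3$.

\begin{lemma}\label{lem-erasure}
We have $K_{\rm batch}\ge(1+\sigma^2)/10$.
\end{lemma}

\begin{proof}
Let $U=B(0,2)$, and let $u^*$ be one of two opposite unit vectors, chosen uniformly. Put $q=1/(1+\sigma^2)$. Each sample at $u$ equals $g^0(u)/q$ with probability $q$, and zero otherwise. Its mean is $g^0(u)$ and its variance is at most $1/q-1=\sigma^2$. If $K\le1/(10q)$, the run coincides with probability at least $9/10$ with the run that receives only zeros. That run succeeds with probability at most $1/2$. So the success probability is at most $3/5$.
\end{proof}

Let $\mathbb S^r$ be the space of symmetric $r\times r$ matrices with the trace inner product. The next lemma gives a metric in which all rank-one projections are equally far from a given small matrix.

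\begin{lemma}\label{lem-identity}
Let $Q\in\mathbb S^r$ have operator norm at most $1/4$. There is a self-adjoint map $M_Q$ on $\mathbb S^r$, continuous in $Q$, such that $0\prec M_Q\preceq2I$ and
\[
\la Q-vv^\top,M_Q(Q-vv^\top)\ra=1\qquad\text{for every unit vector }v\in\R^r.
\]
\end{lemma}

\begin{proof}
The matrix $L=(I-2Q)^{-1}$ commutes with $Q$ and has eigenvalues in $[2/3,2]$. For a unit vector $v$,
\[
\tr\big[(Q-vv^\top)L(Q-vv^\top)\big]=\tr(LQ^2)+v^\top L(I-2Q)v=\tr(LQ^2)+1.
\]
Take $M_Q(Z)=(LZ+ZL)/(2+2\,\tr(LQ^2))$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm-batch}}

\begin{proof}
Let $r=\lceil16\log(400G^2)\rceil$, so that $r=O(\Lambda)$. If $m<2r^2$ or $G^2<64r^2$, then $\min\{G^2,m(1+\sigma)\}\le64r^2(1+\sigma^2)$, and Lemma~\ref{lem-erasure} proves the theorem. Otherwise put
\[
\lambda=\max\Big\{1,\Big\lfloor\min\Big\{\frac\sigma{6r},\frac{G^2}{64r^2}\Big\}\Big\rfloor\Big\},\qquad
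d=\Big\lfloor\min\Big\{\frac m2,\frac{G^2}{800\lambda}\Big\}\Big\rfloor,\qquad H=20\sqrt{\lambda d}.
\]
Then $d\ge1$, $r^2+d\le m$, and
\begin{equation}\label{eq-budget}
H^2+32r^2\lambda\le G^2,\qquad32r^2\lambda(\lambda-1)\le\sigma^2.
\end{equation}
Moreover, for absolute constants $c,c'>0$,
\[
\lambda d\ge c\min\{\lambda m,G^2\}\ge\frac{c'}r\min\{m(1+\sigma),G^2\},
\]
where we used $m\ge2r^2$. In view of Lemma~\ref{lem-erasure}, it remains to show that a method with $K\le\lambda d/100$ samples fails. Such a method uses at most $K\le G^2$ rounds.

\emph{The solution.} We work in the subspace $\mathbb S^r\times\R^d$. Let $v$ be uniform on the unit sphere of $\R^r$. Independently, let $\omega_{il}$, for $i\le d$ and $l\le\lambda$, be i.i.d.\ $\mathcal N(0,4)$ increments. Set
\[
u^*=(vv^\top,y^*),\qquad y_i^*=\frac1H\sum_{l=1}^\lambda\omega_{il}.
\]

\emph{An ideal oracle.} We first ignore the bounds on norms and variances. The oracle keeps a current coordinate $i$, initially $1$, and discloses its increments in order. Let $l$ be the number disclosed so far in this coordinate, and $W$ their sum. If a disclosure is needed when the coordinate is used up or retired, the oracle moves to the next coordinate. If there is none, it has \emph{run out}, and it answers zero from then on. A query $(Q,y)$ is treated as follows.

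\emph{Case 1: $Q$ has an eigenvalue $\beta$ with $|\beta|>1/4$.} Choose such a $\beta$ and a unit eigenvector $z$ by a fixed measurable rule. All samples of the round equal $g=(8\,{\rm sign}(\beta)zz^\top,0)$. If $\la z,v\ra^2\le1/8$, then
\begin{equation}\label{eq-case1}
\la g,(Q,y)-u^*\ra\ge8\big(|\beta|-\la z,v\ra^2\big)\ge1.
\end{equation}

\emph{Case 2: $Q$ has operator norm at most $1/4$.} Disclose increments, at least one, until $|Hy_i-W|\ge1$. Let $s$ be the sign of $Hy_i-W$, and let $t=2\sqrt{\lambda-l}$. Define $Z$ by
\[
s(Hy_i^*-W)=tZ,
\]
taking $Z$ to be a fresh standard normal variable if $t=0$. By Lemma~\ref{lem-identity}, $E=M_Q^{1/2}(Q-vv^\top)$ is a unit vector in $\mathbb S^r$. Draw a fresh standard Gaussian $\Gamma'\in\mathbb S^r$ and set
\[
\Gamma=ZE+\Gamma'-\la\Gamma',E\ra E,\qquad A=tM_Q^{1/2}\Gamma,\qquad g=(A,sH\mathbf e_i),
\]
where $\mathbf e_i$ is the $i$th coordinate vector. Then $\la A,Q-vv^\top\ra=t\la\Gamma,E\ra=tZ$, and so
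\begin{equation}\label{eq-case2}
\la g,(Q,y)-u^*\ra=tZ+s(Hy_i-Hy_i^*)=|Hy_i-W|\ge1.
\end{equation}
For each sample, the oracle tosses an independent coin that lands heads with probability $1/\lambda$. It returns $(\lambda A,sH\mathbf e_i)$ on heads and $(0,sH\mathbf e_i)$ on tails. The sample has mean $g$ and variance $(\lambda-1)\|A\|^2$. If a head occurs, coordinate $i$ is retired at the end of the round.

\emph{The method learns nothing about $v$.} Let the \emph{record} consist of the method's random seed, the queries, the disclosed increments, the coins and the samples. We claim that at the end of every round, given the record, $v$ and the undisclosed increments of the unretired coordinates have their original product law.

We argue by induction. Case 1 and the answers after running out are determined by the record. In Case 2, whether to disclose another increment is decided from the record, so the claim still holds after the disclosures. Condition on the record at that moment. Then $Z$ is standard normal and independent of $v$ and of the increments of later coordinates. For every value of these variables, $\Gamma$ is therefore a standard Gaussian. Its law does not depend on them, and $t$ and $M_Q$ are determined by the record. Hence $A$ is independent of $v$ and of the increments of later coordinates.

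The rest of the round is a function of $A$, the record and the fresh coins, so it does not change the law of those variables. If a head occurs, coordinate $i$ is retired and the claim follows. The event that no head occurs depends only on the record and the coins, and so do all samples on that event. In that case the law of the remaining increments of coordinate $i$ is also unchanged. This proves the claim. In particular, all queries and the output are independent of $v$.

\emph{Exceptional events.} We bound four probabilities in the ideal experiment.
\begin{enumerate}
\item Since $\E\|y^*\|^2=4\lambda d/H^2=1/100$, we have $\|y^*\|>1$ with probability at most $0.01$.

\item Each disclosure gives $|Hy_i-W|\ge1$ with conditional probability at least $1-1/\sqrt{2\pi}>1/2$. So the expected number of disclosures is at most $2K$. The expected number of heads is at most $K/\lambda$. Leaving a coordinate requires $\lambda$ disclosures or a head. Hence the oracle runs out with probability at most $3K/(\lambda d)\le0.03$.

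\item In each round of Case 2, $\Gamma$ is a standard Gaussian of dimension at most $r^2$. By Gaussian concentration, $\|\Gamma\|>2r$ occurs in some round with probability at most $Ke^{-r^2/2}\le0.01$.

\item Consider the vectors $z$ used in Case 1, together with a top unit eigenvector $\hat z$ of the matrix part $\hat Q$ of the output. They are independent of $v$. For a fixed unit vector $z$, the spherical cap bound gives ${\rm Prob}(\la z,v\ra^2>1/8)\le2e^{-r/16}$. So one of these vectors has $\la z,v\ra^2>1/8$ with probability at most $2(K+1)e^{-r/16}\le0.01$.
\end{enumerate}
Outside these events, $u^*\in U$, and in Case 2 we have $\|A\|^2\le2t^2\|\Gamma\|^2\le32r^2\lambda$. By \eqref{eq-valid}--\eqref{eq-case2}, every chosen value belongs to $F_{u^*}$ at the query point, and every variance is at most $\sigma^2$. The method also fails outside these events. Indeed, $\|\hat Q-vv^\top\|\le1/4$ would give
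\[
\la\hat z,v\ra^2\ge\hat z^\top\hat Q\hat z-\tfrac14\ge v^\top\hat Qv-\tfrac14\ge\tfrac12.
\]

\emph{An admissible oracle.} If $\|y^*\|>1$, replace $u^*$ by $0$ and answer with $g^0$ exactly. Otherwise follow the ideal oracle until the first round in which its value is not in $F_{u^*}$ or its variance exceeds $\sigma^2$, and answer with $g^0$ exactly from that round on. Both conditions are checked before any sample of the round is drawn, so Assumption~\ref{as-samples} holds. Given $u^*$, the increments are part of the oracle's private randomness. This oracle agrees with the ideal one outside the exceptional events. The success probability is therefore at most $0.06$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm-single}}

\begin{proof}
Let $d=\lfloor\min\{m,G^2/\sigma^2\}\rfloor$. If $d<2$, then $\min\{m\sigma^2,G^2\}<2\sigma^2$ and Lemma~\ref{lem-erasure} suffices. Otherwise we work in $\R^d$, with $u^*$ uniform on the unit ball.

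At a query $u$, let $v=(u-u^*)/\|u-u^*\|$, or any unit vector if $u=u^*$. Draw independently a uniform unit vector $\Theta\perp v$, a standard normal variable $Z$, and a variable $\chi$ distributed as the norm of a standard Gaussian in $\R^{d-1}$. With $s=\sigma/\sqrt2$ and $\bar\chi=\E\chi$, let the chosen value and the error be
\begin{equation}\label{eq-split}
g=g^0(u)+s\bar\chi\,\Theta,\qquad e=sZv+s(\chi-\bar\chi)\Theta.
\end{equation}
We have $\Theta\perp u-u^*$ and $\|g\|\le1/4+G/\sqrt2\le G$, so $g\in F_{u^*}(u)$. The Gaussian Poincar\'e inequality gives ${\rm Var}\,\chi\le1$. Hence, given $g$, the error has mean zero and second moment at most $2s^2=\sigma^2$. The oracle is admissible and does not use the past.

The method observes $g+e=g^0(u)+s(Zv+\chi\Theta)$, which has law $\mathcal N(g^0(u),s^2I_d)$. Let $P$ be the joint law of $u^*$ and the run. Let $P_0$ be this law when all observations are instead independent $\mathcal N(0,s^2I_d)$ vectors. By the chain rule and $\|g^0\|\le1/4$,
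\[
{\rm KL}(P\|P_0)\le\frac K{16\sigma^2}.
\]
Under $P_0$ the output is independent of $u^*$, so it succeeds with probability at most $4^{-d}$. Applying the data processing inequality to the success event gives, for $K\le d\sigma^2$,
\[
P(\text{success})\le\frac{K/(16\sigma^2)+\log2}{d\log4}<0.3.
\]
Thus $K_{\rm single}\ge d\sigma^2\ge\frac12\min\{m\sigma^2,G^2\}$. Lemma~\ref{lem-erasure} supplies the term $1+n$. If $G^2\ge m\sigma^2$, then $d=m$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop-single}}

\begin{proof}
Lemma~\ref{lem-erasure} uses only the single-valued operator $g^0$ and i.i.d.\ coins. So it suffices to adapt the other two constructions.

(a) Partition $\R^d$ into cubes of side $\kappa$, and attach an independent standard Gaussian vector to each cube. For $u\ne u^*$, project the vector of the cube containing $u$ onto $(u-u^*)^\perp$, and normalize it to obtain $\Theta(u)$. Put $\Theta(u)=0$ if the projection vanishes or $u=u^*$. With $\Theta=\Theta(u)$ and $\xi=(Z,\chi)$, formula \eqref{eq-split} defines a single-valued Borel operator with unique solution $u^*$, together with an admissible oracle.

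As long as the queries lie in distinct cubes and differ from $u^*$, this experiment can be coupled exactly with the law $P$ above. Under $P$, no query equals $u^*$ almost surely, because $P\ll P_0$. The finitely many queries are distinct by assumption, so the probability that two share a cube tends to zero as $\kappa\to0$. For small $\kappa$ the success probability is therefore below $2/3$.

(b) Choose pairwise disjoint Cantor sets $C_1,C_2,\ldots\subset U$ such that every nonempty relatively open subset of $U$ contains one of them. Choose Borel bijections $\phi_j:C_j\to B(0,G)$. Define $\hat F(u)=\phi_j(u)$ if $u\in C_j\setminus\{u^*\}$ and $\phi_j(u)\in F_{u^*}(u)$, and $\hat F(u)=g^0(u)$ otherwise. This is a single-valued Borel operator with unique solution $u^*$, and it satisfies Assumptions~\ref{as-growth} and~\ref{as-sharp}.

Outside the exceptional events in the proof of Theorem~\ref{thm-batch}, the value $g$ chosen at a query $h$ satisfies $\la g,h-u^*\ra\ge1>\mu\|h-u^*\|^p$, because $\|h-u^*\|\le2+\sqrt2$. Hence $h\ne u^*$, and $g\in F_{u^*}(h')$ for all $h'\in U$ near $h$. There is thus a first $j$ for which $h'=\phi_j^{-1}(g)$ is within $\rho$ of $h$ and $\hat F(h')=g$. Replacing $h$ by $h'$ reproduces the ideal oracle. Once this is impossible or the variance is too large, the oracle returns $\hat F(h)$ exactly. The lower bound follows.

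For the upper bound, take $\rho\le\e$, so that the perturbed queries stay in $B(u_0,2R_0)$. In a run of radius $R$, the perturbation increases the bound on $\zeta_k$ by at most $(G+\mu p(3R)^{p-1})\rho$. For small $\rho$, this is at most $10^{-6}\eta$ at all $S$ stages. Lemma~\ref{lem-main} still applies, and the proof of Theorem~\ref{thm-upper}(a) is otherwise unchanged.
\end{proof}

\end{document}
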